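# The Morse Index and the Complexity of Solving Symmetric Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study equations $F(x)=0$ whose Jacobian is everywhere symmetric, has singular values in $[m,M]$, and has at most $k\ge1$ negative eigenvalues. Let $\kappa=M/m$ be large. We count the rounds of evaluations that a deterministic method needs, in arbitrary dimension, to reduce the residual by a factor $\varepsilon$. The number of evaluations in a round may be huge, but may not depend on the dimension. We prove that $O(\kappa(k\ln(\kappa k)+\ln(1/\varepsilon)))$ rounds suffice, and that $\Omega(\kappa\min\{k,\kappa\ln(1/\varepsilon)\}/\ln\kappa)$ rounds are necessary when $\varepsilon\le\kappa^{-3}$. For $\varepsilon=\kappa^{-3}$ the complexity is therefore $\kappa\min\{k,\kappa\}$, up to logarithmic factors. The lower bound also applies to ordinary sequential methods, and a single negative eigenvalue already rules out the rate $\sqrt\kappa$.

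**Key words** symmetric equation, Morse index, Gauss-Newton method, global convergence, lower bound

## 1 Introduction

Methods for symmetric nonlinear equations use the symmetry of the Jacobian to avoid computing it. Gauss-Newton based BFGS methods of this kind were proposed by Li and Fukushima [1], by Gu, Li, Qi and Zhou [2], and by Wei, Yuan and Lian [3]. In this paper we ask how fast any method that uses only function values can be.

Consider the system
$$F(x)=0,\qquad x\in R^n, \tag{1.1}$$
where $F'(x)$ is symmetric, so that $F=\nabla f$. Suppose that the singular values of $F'(x)$ lie in $[m,M]$, and put $\kappa=M/m$. The number of negative eigenvalues of $F'(x)$ is then constant. It is the Morse index of the problem.

The methods in References [1–3] imitate the Gauss-Newton equation
$$F'(x)^2d+F'(x)F(x)=0, \tag{1.2}$$
which squares the condition number and ignores the index. For linear systems both features are wasteful. MINRES [4] needs $O(\kappa\ln(1/\varepsilon))$ products. For index at most $k$ it needs only
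$$O\big(\sqrt\kappa\,(k\ln\kappa+\ln(1/\varepsilon))\big), \tag{1.3}$$
as one sees by multiplying a Chebyshev polynomial by factors that vanish at the negative eigenvalues.

For nonlinear systems, the closest work is that of Su, Zhang and Zhao [5]. They proved that $O(\kappa^2\ln(1/\varepsilon))$ evaluations suffice in every dimension and for every index. Linear examples give lower bounds of order only $\kappa$ in the condition number [6, 7]. Nonlinearity is known to obstruct acceleration for Polyak-Łojasiewicz functions [8] and for some convex-concave problems [9]. Those results do not give a bound beyond order $\kappa$ for the present class.

We use the following model. A deterministic method starts at $x_0$ and works in rounds. In each round it chooses finitely many points, using all earlier answers, and receives $F$ and $f$ at those points. The number of points in a round may depend on $\kappa,k,\varepsilon$, but must be bounded independently of $n$. Sequential methods use one point per round.

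Let $\mathcal N(\kappa,k,\varepsilon)$ be the least number of rounds in which such a method can guarantee $\|F(x)\|\le\varepsilon\|F(x_0)\|$ for all problems of index at most $k$, in all dimensions. For large $\kappa$, $k\ge1$ and $\varepsilon\le\kappa^{-3}$, we obtain
$$\frac{c\,\kappa}{\ln\kappa}\min\Big\{k,\ \kappa\ln\frac1\varepsilon\Big\}\ \le\ \mathcal N(\kappa,k,\varepsilon)\ \le\ C\kappa\min\Big\{k\ln(\kappa k)+\ln\frac1\varepsilon,\ \kappa\ln\frac1\varepsilon\Big\}. \tag{1.4}$$
The last entry on the right is the bound of Reference [5]. The other bounds are Theorems 4.1 and 5.1. Thus each negative eigenvalue costs about $\kappa$ rounds, until the Gauss-Newton order $\kappa^2$ is reached. Our upper bound concerns rounds only, and its total number of evaluations is enormous.

Section 2 proves a minimax lemma for sublevel sets. Section 3 states the algorithm, and Section 4 proves its convergence rate. Section 5 proves the lower bound, and Section 6 records what remains open. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

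## 2 Barriers and their extension by tilting

We work under the following conditions.

**Assumption 1**

(A) $F=\nabla f$ is continuously differentiable on $R^n$.

(B) $m\|d\|\le\|F'(x)d\|\le M\|d\|$ for all $x,d\in R^n$.

(C) $F'(x)$ has at most $k$ negative eigenvalues, where $k\ge1$.

By Hadamard's theorem, $F$ is a diffeomorphism with a $1/m$-Lipschitz inverse. Let $x^*$ be its zero. In Sections 2–4 we normalize so that $M=1$, $x_0=0$, $\|F(0)\|=1$ and $f(x^*)=0$.

A *tilt* is a function $g=f+\text{(affine function)}$. It has exactly one critical value $g^*$. Integration along the curve on which $\nabla g$ decreases linearly to zero gives
$$|g(x)-g^*|\le\kappa\|\nabla g(x)\|^2/2; \tag{2.1}$$
see also Proposition 2.6 of Reference [5].

We use reduced singular homology modulo 2. In particular, there is one nonzero $(-1)$-cycle. Its support is empty, and it bounds in a set exactly when that set is nonempty.

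**Definition 2.1** Let $\Omega$ be a nonempty closed ball in a subspace, possibly a point. A *barrier of degree $d\ge0$ and height $e>0$ on $\Omega$* consists of a tilt $g$, a level $l$ and a $(d-1)$-cycle $\sigma$ in $\Omega$, such that $g\le l-e$ on $\sigma$ and $\sigma$ does not bound in $\Omega\cap\{g<l\}$.

For $d=1$ this is the mountain pass situation. Replacing $\Omega$ by its relative interior does not change the homology of strict sublevel sets, because compact chains can be contracted slightly toward the center.

**Lemma 2.1** Under Assumption 1, every barrier has degree at most $k$.

**Proof** Let $d>k$, and let $\sigma$ be a $(d-1)$-cycle in $U\cap\{g<l\}$, where $U$ is the relative interior of $\Omega$.

Approximate $g$ in $C^2$ by a slightly larger smooth function. Add a small nonnegative smooth convex function that tends to infinity at $\partial U$, and a small generic linear function. This gives a proper Morse function $\tilde g\ge g$ on $U$ with $\tilde g<l$ on $\sigma$. By (B), (C) and eigenvalue interlacing, its critical points have index at most $k$.

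Choose a regular value $l'<l$ above the values of $\tilde g$ on $\sigma$. Up to homotopy, $U$ is obtained from $\{\tilde g\le l'\}$ by attaching cells of dimension at most $k$ [10]. Hence
$$\tilde H_{d-1}(\{\tilde g\le l'\})\cong H_d(U,\{\tilde g\le l'\})=0,$$
and $\sigma$ bounds in $U\cap\{g<l\}$. ∎

The next lemma says that a barrier survives an enlargement of the space after a suitable tilt, unless a barrier of higher degree exists. It is a homological analogue of Sion's minimax theorem [11].

We use three standard facts about sheaf cohomology with compact supports, for locally compact subsets of Euclidean spaces [12]. Each is natural under restriction to closed subsets.

(a) If $Z$ is closed in an open $N$-ball $U$, then $H_c^{N-d}(Z)\cong\tilde H_{d-1}(U\setminus Z)$.

(b) A proper surjection with compact convex fibers induces an isomorphism on $H_c^*$.

(c) A continuous map $Z\to\mathcal A$, with $\mathcal A$ compact, has a Leray spectral sequence $H^p(\mathcal A;\mathcal H^q)\Rightarrow H_c^{p+q}(Z)$. The stalk of $\mathcal H^q$ at a point is $H_c^q$ of the fiber over that point.

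**Lemma 2.2** Let Assumption 1 hold, and let $(g,l,\sigma)$ be a barrier of degree $d$ and height $e$ on $\Omega$. Suppose that $\Omega$ lies in the relative interior of a ball $\Omega'$ in a subspace $V'$. Let $0<k\eta<e$, and suppose that $\Omega'$ carries no barrier of degree greater than $d$ and height $\eta$.

Then there is an affine function $a$, with $a\le0$ on $\Omega$, such that $\sigma$ does not bound in $\Omega'\cap\{g+a<l-k\eta\}$.

**Proof** Let $U$ be the relative interior of $\Omega'$, let $N=\dim V'$, and let $\alpha$ be a Lipschitz constant of $g$ on $\Omega'$. Let $\mathcal A$ be the convex hull of the affine functions
$$x\mapsto\alpha\big(u^Tx-\max_{y\in\Omega}u^Ty\big),\qquad u\in V',\ \|u\|\le1 .$$
It is compact, its members are nonpositive on $\Omega$, and their maximum is $\alpha\operatorname{dist}(x,\Omega)$.

Put $\hat g=g+\alpha\operatorname{dist}(\cdot,\Omega)$. Projection onto $\Omega$ fixes $\sigma$ and maps $U\cap\{\hat g<l\}$ into $\Omega\cap\{g<l\}$. So $\sigma$ does not bound in $U\cap\{\hat g<l\}$.

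Define
$$Z^t=\{(x,a)\in U\times\mathcal A:\ g(x)+a(x)\ge t\}.$$
Its projection onto $U\cap\{\hat g\ge t\}$ satisfies (b). For $t>l-e$, facts (a) and (b) turn $\sigma$ into classes $\xi_t\in H_c^{N-d}(Z^t)$. These classes are compatible with restriction, and $\xi_l\ne0$.

Apply (c) to $Z^t\to\mathcal A$, and let $\mathcal F^p_t$ be the resulting filtration of $H_c^{N-d}(Z^t)$. The quotient $\mathcal F^p_t/\mathcal F^{p+1}_t$ is a subquotient of $H^p(\mathcal A;\mathcal H_t^{N-d-p})$. The stalks of this sheaf are
$$\tilde H_{d+p-1}\big(U\cap\{g+a<t\}\big).$$
By Lemma 2.1 they vanish for $p>k$, so $\mathcal F_t^{k+1}=0$. For $p\ge1$, the hypothesis says that passing from $t$ to $t+\eta$ is zero on every stalk. It therefore maps $\mathcal F^p_t$ into $\mathcal F^{p+1}_{t+\eta}$.

If the conclusion failed, $\xi_{l-k\eta}$ would vanish on every fiber, and so would belong to $\mathcal F^1_{l-k\eta}$. After $k$ restrictions we would get $\xi_l=0$, a contradiction. ∎

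## 3 The statement of the algorithm

From now on $\kappa$ exceeds a sufficiently large absolute constant $\kappa_0$. For $0<\varepsilon<1$, put
$$B=\kappa k,\qquad T=\lceil400\kappa\ln B\rceil,\qquad P=28k+2+\Big\lceil\frac{\ln(1/\varepsilon)}{\ln B}\Big\rceil,$$
$$R_*=B^{7P+9},\qquad \Delta=B^{-11P-6}.$$
Note that $3T+1\le B^2$.

**Algorithm 1**

**Step 0** Let $V_0=\{0\}$ and $j:=0$.

**Step 1** Evaluate $F$, in one round, on a maximal $\Delta$-separated subset of $\{x\in V_j:\|x\|\le R_*\}$.

**Step 2** If $j=P(3T+1)$, return the point of smallest residual found so far. Otherwise let $V_{j+1}$ be spanned by $V_j$ and the new values of $F$.

**Step 3** Let $j:=j+1$ and go to Step 1.

Step 1 uses at most $(3R_*/\Delta)^{\dim V_j}$ points. By induction, this number is bounded independently of $n$. The spaces $V_j$ are nonlinear Krylov spaces in the sense that
$$\operatorname{dist}(F(x),V_{j+1})\le\Delta\qquad(x\in V_j,\ \|x\|\le R_*). \tag{3.1}$$

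## 4 Global convergence analysis

Write $\Omega_j(\rho)=\{x\in V_j:\|x-x^*\|\le\rho\}$. We will move a barrier onto smaller and smaller sets of this form. The first tool is a discrete version of the deformation lemma of critical point theory [13].

**Lemma 4.1** Let Assumption 1 hold, and let $g$ be a tilt with $\nabla g=F-b$. Let $\omega,\lambda>0$ satisfy
$$\operatorname{dist}(b,V_{j+1})+\Delta\le\omega/2,\qquad \lambda\le B^{10}\omega .$$
For $i\ge j$ and $x\in V_i$, let $G$ be the projection of $\nabla g(x)$ onto $V_{i+1}$, and define the continuous step
$$x\mapsto x-G\,\lambda/\max\{\lambda,\|G\|\}.$$
The following statements hold as long as the points have norm at most $R_*$.

(1) On the segment of a step, $g\le g(x)$. If $\|\nabla g(x)\|\ge\omega$, the step lowers $g$ by at least $\min\{\|\nabla g(x)\|^2/4,\ \lambda^2/2\}$.

(2) In $T$ consecutive steps, either $g$ falls by at least $\lambda^2/2$, or some iterate has $\|\nabla g\|<\omega$.

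**Proof** We have $g(x-tG)\le g(x)-t\|G\|^2/2$ for $0\le t\le1$. By (3.1), $\|G\|^2\ge\|\nabla g(x)\|^2-\omega^2/4$. These inequalities give (1).

Suppose that (2) fails, and write $E=g-g^*$. By (1) and (2.1), $|E|\le2\kappa\lambda^2$ at every iterate, and each step lowers $E$ by at least $(\omega^2+|E|)/(8\kappa)$. Hence each step lowers $\operatorname{sgn}(E)\ln(1+|E|/\omega^2)$ by at least $1/(9\kappa)$. It follows that
$$T\le18\kappa\ln(1+2\kappa B^{20})\le396\kappa\ln B,$$
a contradiction. ∎

We call $T$ consecutive steps a *descent*. It is a homotopy from $V_j$ into $V_{j+T}$ that moves points by at most $T\lambda$ and never raises $g$ above its starting value.

For integers $r$ and $s\ge4$, say that *state $(d,r,s)$ holds at time $j$* if $\Omega_j(B^r)$ carries a barrier of degree $d$ and height $B^{2(r-s)}$.

**Lemma 4.2** Let Assumption 1 hold. Suppose that state $(d,r,s)$ holds at time $j\le(P-1)(3T+1)$, with $B^{r+8}\le R_*$ and $\Delta\le B^{r-s-2}$. Then one of the following states holds at some time not later than $j+3T+1$:

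(i) $(d',r+1,s+4)$ or $(d',r+7,s+10)$, with $d'>d$;

(ii) $(d,r+1,s-1)$, if $s\ge5$;

(iii) $(d,r-1,4)$, if $s=4$.

**Proof** Put
$$\rho=B^r,\quad w=B^{r-s},\quad \eta=w^2B^{-6},\quad \gamma=wB^{-2},\quad\omega=8\gamma .$$
If $s\ge5$, put $\lambda=B^3w$ and $\rho'=B\rho$. If $s=4$, put $\lambda=B^4\rho$ and $\rho'=B^7\rho$.

Let $\Omega=\Omega_j(\rho)$, $V'=V_{j+3T+1}$ and $\Omega'=\Omega_{j+3T+1}(\rho')$. Since $\rho+(3T+1)\lambda\le\rho'$, all deformations below stay in $\Omega'$. Since $\|x^*\|\le\kappa$, all their points have norm at most $R_*$.

Let $(g_0,l,\sigma)$ be the given barrier. Increase $l$ to the supremum of the levels at which $\sigma$ does not bound. This supremum is finite because $\Omega$ is contractible. The cycle still does not bound at that level, because chains are compact. Moreover, $\sigma=\partial D$ for a chain $D$ in $\Omega\cap\{g_0<l+\eta\}$.

If $\Omega'$ carries a barrier of degree greater than $d$ and height $\eta$, then (i) holds. Otherwise Lemma 2.2 gives a tilt $g$ such that
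$$g\le l-w^2\text{ on }\sigma,\qquad g<l+\eta\text{ on }D,\qquad \sigma\text{ does not bound in }\Omega'\cap\{g<l-k\eta\}. \tag{4.1}$$
Only the values on $V'$ matter. After shifting $l$, we may therefore write $g=f-b^T(x-x^*)$ with $b\in V'$.

*The tilt is nearly known at time $j+1$.* Suppose that the projection of $\nabla g$ onto $V'$ had norm greater than $\gamma$ throughout $\Omega$. A step of length $\gamma$ against it would lower $g$ by at least $\gamma^2/2\ge(k+1)\eta$. The image of $D$, together with the track of $\sigma$, would then contradict (4.1).

So, by (3.1), some $y\in\Omega$ has $\|F(y)-b\|\le\gamma+\Delta$. Consequently
$$\|b\|\le2\rho,\qquad \operatorname{dist}(b,V_{j+1})+\Delta\le4\gamma=\omega/2 .$$

*The barrier becomes higher.* Apply the descent for $(g,\lambda,\omega)$ to $D$ and $\sigma$, obtaining $D_1$ and $\sigma_1=\partial D_1$. The cycle $\sigma_1$ does not bound in $\Omega'\cap\{g<l-k\eta\}$, since it is homologous to $\sigma$ there. By Lemma 4.1 and (2.1),
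$$g\le\max\{l+\eta-\lambda^2/2,\ g^*+\kappa\omega^2/2\}\quad\text{on }D_1 .$$
Thus $g^*+\kappa\omega^2/2\ge l-k\eta$. Every point with $\|\nabla g\|<\omega$ therefore has
$$g\ge l-k\eta-\kappa\omega^2>l-w^2 .$$
The descent of $\sigma$ meets no such point. Hence $g\le l-w^2-\lambda^2/2$ on $\sigma_1$, and we have a barrier of height $\lambda^2/2$ on $\Omega'$. If $s\ge5$, this gives (ii).

*The barrier moves toward the solution.* Now let $s=4$. On $\Omega'$ we have $|f-g|\le2\rho\rho'\le\lambda^2/100$. Put $l_0=l-k\eta-\lambda^2/100$. Then $f\le l_0+\lambda^2/20$ on $D$ and $D_1$, and
$$f\le l_0-\lambda^2/4\text{ on }\sigma_1,\qquad \sigma_1\text{ does not bound in }\Omega'\cap\{f<l_0\}. \tag{4.2}$$
The chain $D$ is nonzero and $f\ge-\rho^2/2$ on it. So $l_0\ge-\lambda^2/10$.

Put $\omega_1=\rho B^{-3}$ and $h=\kappa\omega_1^2$. Apply the descent for $(f,\lambda,\omega_1)$ to $D_1$, and add the track of $\sigma_1$. This gives a chain $D_2$ with boundary $\sigma_1$, on which
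$$f\le\max\{l_0-\lambda^2/4,\ h/2\}.$$
By (4.2), $l_0\le h/2$. Thus $f\le h/2$ on $D_2$, and $f<-3h$ on $\sigma_1$.

Take one more step, again adding the track of $\sigma_1$, and call the result $D_3$. Suppose that a point $x$ moves to a point $x'$ with $f(x')\ge-3h$. Lemma 4.1(1) gives $\|F(x)\|\le4\sqrt h$, and so
$$\|x'-x^*\|\le8\kappa\sqrt h<\rho/B .$$
After subdivision we can therefore write $D_3=D'+D''$. Here $D'$ lies in $\Omega''=\Omega_{j+2T+1}(\rho/B)$, and $f<-3h$ on $D''$. The cycle $\sigma'=\partial D'=\sigma_1+\partial D''$ lies in $\Omega''\cap\{f<-3h\}$.

Suppose that $\sigma'$ bounded in $\Omega''\cap\{f<-h\}$. Then $\sigma_1$ would bound a chain in $V_{j+2T+1}$ on which $f<-h$. By (2.1), a further descent of this chain meets no point with $\|F\|<\omega_1$. It therefore carries the chain below the level $-\lambda^2/2<l_0$, contrary to (4.2).

So $\sigma'$ defines a barrier of degree $d$ and height $2h$ on $\Omega''$. This set is nonempty because $\sigma'\neq0$ forces $D'\neq0$. Since $2h\ge(\rho B^{-5})^2$, (iii) holds. ∎

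**Theorem 4.1** Let Assumption 1 hold, with $\kappa\ge\kappa_0$ and $0<\varepsilon<1$. Then Algorithm 1 returns a point with $\|F(x)\|\le\varepsilon\|F(x_0)\|$. Hence
$$\mathcal N(\kappa,k,\varepsilon)\le C\kappa\big(k\ln(\kappa k)+\ln(1/\varepsilon)\big).$$

**Proof** The set $\Omega_0(B)=\{0\}$ carries a barrier of degree $0$ and any height. So state $(0,1,4)$ holds at time $0$.

Apply Lemma 4.2 $P$ times. Throughout, $-P\le r\le1+7P$ and $s\le4+10P$, so its hypotheses hold. Each application lowers $r+2s-28d$ by at least one. Since $s\ge4$, and $d\le k$ by Lemma 2.1, the final state has $r\le1+28k-P$.

Thus $\Omega_j(\varepsilon/B)$ is nonempty for some $j\le P(3T+1)$. One of the points evaluated in $V_j$ has residual at most $\varepsilon/B+\Delta\le\varepsilon$. ∎

## 5 Lower bound analysis

The auxiliary notation of Sections 2–4 is now released. We use the resisting oracle of Nemirovski and Yudin [6] with a zero-chain in the sense of Carmon, Duchi, Hinder and Sidford [14]. Nonlinear links that are active at the solution but invisible to early queries also occur in Reference [9].

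We first construct a block of index one that takes $K$ rounds to explore. We then join many blocks without increasing the order of the condition number.

**Lemma 5.1** There is an absolute constant $c_0>0$ with the following property. For every sufficiently large integer $K$, put $v^2=4K(2+\ln K)$ and $\delta=c_0/v^2$. Then there is a smooth function $N(y,z)$ on $R\times R^K$ such that:

(1) $\|N''\|\le C$, and $N''$ has exactly one negative eigenvalue.

(2) If $(\varphi,r)=N''(y,z)(\dot y,\dot z)$, then
$$\varphi^2+\|r\|^2/\delta\ \ge\ 4\dot y^2+\delta\|\dot z\|^2 .$$

(3) If $1\le i\le K$ and $z_i=\dots=z_K=0$, then $N_y\ge|y|$, and $N_{z_l}=0$ for all $l>i$.

**Proof** The block contains a hidden clock $\theta$. At time $i/K$, a wall begins to push coordinate $i$. The walls slow down with age and share a total speed limit $v$.

*Step 1: the speeds.* Mollify $\min\{1,\max\{1/K,t\}\}$ with a kernel supported in $[-1/(2K),1/(2K)]$, and call the result $b(t)^{-2}$, where $b>0$. Then $b$ is nonincreasing, equals $\sqrt K$ for $t\le0$, and equals $1$ for $t\ge2$. Also
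$$|b'|\le b^3/2,\qquad b(t)^2\ge(t+1/K)^{-1}\quad(t\ge0),\qquad b(t)^2\le2/t\quad(0<t\le2).$$
Put $\gamma(t)=\int_0^tb$, so that $\gamma(4)\le6$. Let
$$b_i(\theta)=b(\theta-i/K),\qquad \beta_i=4^{-i}K^{-3},\qquad \eta=\beta_K^2 .$$

For $p\ge0$, write $\tilde p=p+\beta$ and define
$$H(\theta,p)=\max_{w_i\le b_i(\theta),\ \|w\|\le v}\Big\{\tilde p^Tw+\eta\sum_i\sqrt{b_i-w_i}+\eta\sqrt{v^2-\|w\|^2}\Big\}.$$
The maximizer is unique and interior. It depends smoothly on $(\theta,p)$ and satisfies
$$\tilde p_i=\nu_i+\Lambda w_i,\qquad \nu_i=\frac{\eta}{2\sqrt{b_i-w_i}},\qquad \Lambda=\frac{\eta}{\sqrt{v^2-\|w\|^2}} . \tag{5.1}$$
Since $\beta_i>\eta$, we have $w_i>0$. Differentiation gives
$$H_p=w,\qquad H_\theta=\sum_i\nu_ib_i'\le0,\qquad 0\preceq H_{pp}\preceq\operatorname{diag}\big(\eta^2/(2\nu_i^3)\big). \tag{5.2}$$

For fixed $p$, each $\nu_i$ is nondecreasing in $\theta$. To see this, increase $\theta$, so that no $b_i$ increases. If $\Lambda$ increased, the first two formulas in (5.1) would make every $w_i$ decrease, contrary to the third. So $\Lambda$ does not increase. If $\nu_i$ decreased, then $w_i$ and $\Lambda w_i$ would decrease too, contrary to the first formula.

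Let $\chi$ be a fixed smooth nonincreasing function, equal to $1$ for $\theta\le3$ and to $0$ for $\theta\ge4$. Put
$$S=\chi H+(1-\chi)\sum_i\tilde p_i .$$
From now on $w=S_p$, which is the maximizer above when $\theta\le3$. The function $S$ is convex in $p$ and nonincreasing in $\theta$. It is independent of $\theta$ on $(-\infty,0]$ and on $[4,\infty)$. Moreover,
$$0<w_i\le b_i,\qquad\|w\|\le v,\qquad S\ge\sum_i\tilde p_i,\qquad S\ge\tilde p_ib_i . \tag{5.3}$$
The last two inequalities follow by testing the all-ones vector and $b_ie_i$ in the maximum.

Define
$$\sigma=\sum_i\tilde p_i\,\gamma(4-i/K)-\int_\theta^4S(t,p)\,dt,\qquad \zeta=\sigma_p,\qquad\tau=\sigma-\theta S .$$
Then $\zeta_i\ge\gamma(\theta-i/K)$ for all $\theta$, and $\zeta_i\le6$ for $\theta\le4$. We also have
$$|\tau|\le6S,\qquad \|\tau_p\|=\|\zeta-\theta w\|\le10v. \tag{5.4}$$
For $\theta\in[0,4]$ this follows from (5.3) and the monotonicity of $S$. On each remaining half-line, $\tau$ and $S$ do not depend on $\theta$.

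*Step 2: a parametrization.* Choose a smooth function $\psi$ that vanishes on $(-\infty,0]$, with $0\le\psi''\le100$ everywhere and $\psi''=100$ on $[K^{-3},\infty)$. Let $\lambda=1000$. For $(\theta,\xi)\in R\times R^K$, put
$$p_i=\psi'(\xi_i),\qquad a=1+S-\tau/\lambda,\qquad y=S+(\theta+\lambda)a,\qquad z=a\zeta-\xi . \tag{5.5}$$
By (5.4), $1+S/2\le a\le1+3S/2$. Direct differentiation shows that the function
$$N_0=\tfrac\lambda2(a-1)^2+\tfrac12S^2+a(\sigma-p^T\zeta)+\sum_i\psi(\xi_i)$$
satisfies $dN_0=S\,dy-p^Tdz$.

A dot will denote the derivative along an arbitrary direction in $(\theta,\xi)$. Put
$$\alpha=a\dot\theta,\qquad \mu=-S_\theta/a\ge0,\qquad G=-a\sigma_{pp}\succeq0 .$$
Note that $\mu=0$ unless $\theta\in[0,4]$. We have
$$\dot S=-\mu\alpha+w^T\dot p,\qquad \lambda\dot a=\lambda\dot S-\theta\mu\alpha-\tau_p^T\dot p=(\lambda+\theta)\dot S-\zeta^T\dot p, \tag{5.6}$$
$$\dot y=\dot S+\alpha+(\theta+\lambda)\dot a,\qquad \dot z=\zeta\dot a+w\alpha-G\dot p-\dot\xi . \tag{5.7}$$
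Put $E=\dot p^TG\dot p+\dot p^T\dot\xi$. Then $E\ge\|\dot p\|^2/100$, and
$$\dot S\dot y-\dot p^T\dot z=\dot S^2+\lambda\dot a^2+E-\mu\alpha^2. \tag{5.8}$$

*Step 3: control of the negative term.* Let $\nu_0=101K^{-3}$. For $\theta\le3$, let $I=\{i:\nu_i\ge\nu_0,\ b_i'\ne0\}$. For $\theta>3$, let $I$ be empty. Write $\mu=\mu_1+\mu_2$, where
$$\mu_1=\sum_{i\in I}\nu_i|b_i'|/a .$$
Then $0\le\mu_2\le CK^{-1/2}$. For $\theta\le3$ this follows from (5.2). For $\theta>3$ it follows from $0\le H-\sum_i\tilde p_i\le\eta(K+v)$.

For $i\in I$ we have $w_i\ge b_i/2$, $\psi''(\xi_i)=100$ and $0\le\zeta_i\le6$. Define $q_i=\nu_i|b_i'|/(aw_i)$ on $I$, and $q_i=0$ elsewhere. Then $q^Tw=\mu_1$ and $q_i\le\nu_ib_i^2/a$.

We have $\nu_ib_i\le S\le2a$ and $\sum_I\nu_iw_i\le S$. These give $q_i\le4w_i$ and $\sum_i q_i/w_i\le8$. Hence, using the Cauchy-Schwarz inequality for the second bound,
$$\|q\|^2\le4\mu_1,\qquad |q^T\zeta|\le6\sqrt{8\mu_1}\le17\sqrt{\mu_1}.$$
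By (5.2) and the monotonicity of the $\nu_i$,
$$q^TGq\le2a\eta^2\sum_{i\in I}q_i^2/\nu_i^3\le4K\eta^2\nu_0^{-2}\mu_1\le\mu_1/25 .$$

Multiplying the second equation of (5.7) by $q^T$ now gives
$$\sqrt{\mu_1}\,|\alpha|\le2\|\dot z\|+17|\dot a|+\tfrac25\sqrt E .$$
So $\mu_1\alpha^2\le12\|\dot z\|^2+867\dot a^2+E/2$. For large $K$, the first equation of (5.7) gives $\mu_2\alpha^2\le\dot y^2+\dot S^2/2+\dot a^2$. Substituting both estimates into (5.8), we obtain
$$|\dot S|+|\dot a|+\|\dot p\|\le C(|\dot y|+\|\dot z\|). \tag{5.9}$$
By (5.7) and (5.9), the map $(\theta,\xi)\mapsto(y,z)$ is a local diffeomorphism.

This map is also proper. Let $(y,z)$ range over a bounded set. If $\theta\ge0$, then $\lambda a\le y$. If $S\le2$, then $a\le4$.

In the remaining case, $\zeta_i\le6+\theta w_i$ and $p^Tw\ge S-1\ge S/2$. Since $p^T\xi\ge0$,
$$-S\|z\|\le p^Tz\le a\,p^T\zeta\le S\big(6a+\theta a/2\big)\le S\big(6a+(y-\lambda a)/2\big).$$
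Thus $a$ is bounded in every case. By (5.3) and (5.5), so are $S$, $p$, $\theta$ and $\xi$.

A proper local diffeomorphism of $R^{K+1}$ is a diffeomorphism. Hence $N_0$ is a smooth function of $(y,z)$, and (5.9) gives $\|N_0''\|\le C$. Define
$$N_1=N_0+y-\frac{y^2}{8\lambda}+\frac\delta2\|z\|^2,\qquad N=C_*N_1,$$
where the absolute constant $C_*\ge4\lambda$ is chosen in the next step.

*Step 4: proof of (1) and (2).* The image of $(\dot y,\dot z)$ under $N_1''$ is
$$\varphi=\dot S-\dot y/(4\lambda),\qquad r=\delta\dot z-\dot p .$$
Let $\dot t=\alpha+\theta\dot a$ and $h=\tau_p\dot a+w\dot t$. By (5.7), $\dot p^T(h-\dot z)=E\ge0$. Therefore
$$\|\dot p\|\le\delta\|h\|+\|r\|\le10\delta v(|\dot a|+|\dot t|)+\|r\|. \tag{5.10}$$

Put $X=|\varphi|+v\|\dot p\|$. By (5.6),
$$\dot S=-\mu\alpha+O(X),\qquad \dot a=-(1+\theta/\lambda)\mu\alpha+O(X).$$
Also $\dot y=4\lambda(\dot S-\varphi)$. If $\mu\ne0$, then $\theta\in[0,4]$, and (5.7) gives
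$$\alpha+\big[4\lambda-1-(\lambda+\theta)^2/\lambda\big]\mu\alpha=O(X).$$
The bracket exceeds $1$, so $\mu\alpha=O(X)$. In all cases, then, $\dot S$, $\dot a$, $\dot y$ and $\dot t=\dot y-\dot S-\lambda\dot a$ are $O(X)$.

Now (5.10) gives $X\le|\varphi|+v\|r\|+Cc_0X$. Fix $c_0$ so small that $X\le2(|\varphi|+v\|r\|)$. Using $\delta\dot z=\dot p+r$, we conclude that
$$\dot y^2+\delta\|\dot z\|^2\le C(\varphi^2+\|r\|^2/\delta).$$
A sufficiently large $C_*$ gives (2).

In particular, $N''$ is nonsingular and has constant inertia. Where $\theta<0$ and $\xi<0$, we have $N_1''=\operatorname{diag}(-1/(4\lambda),\delta I)$. This proves (1).

*Step 5: proof of (3).* Let $z_i=\dots=z_K=0$, and put $t=\theta-i/K$. If $t\ge1/(2K)$, then $\xi_i=a\zeta_i\ge atb(t)$ and $tb(t)^2\ge1/3$. This would give
$$2a\ge S\ge p_ib_i\ge100a/3-1,$$
which is false. Hence $\theta<(i+\frac12)/K$.

By (5.5), it follows that $y\le2\lambda(S+1)$. So
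$$\partial_yN_1=S+1-y/(4\lambda)\ge|y|/(4\lambda),$$
and $N_y\ge|y|$.

Suppose that $p_l>0$ for some $l>i$, and take the largest such $l$. Put $\theta_0=(l-\frac12)/K>\theta$. Consider the maximizer in (5.1) for this $p$, at any time in $[\theta_0,4]$. At such times,
$$\sum_{j\le l}b_j^2\le K+4K(1+\ln K)=v^2-3K .$$

If $\Lambda\ge\beta_l/(2\sqrt K)$, then $w_j\le2\sqrt K\,4^{l-j}$ for $j>l$. This gives $\|w\|^2\le v^2-2K$ and hence $\Lambda\le\eta$, a contradiction. So $\Lambda<\beta_l/(2\sqrt K)$. It follows that $\nu_l\ge\beta_l/2$ and $b_l-w_l\le\eta$. The last inequality also holds for $w=S_p$.

Integrating over $[\theta_0,4]$, we obtain
$$\zeta_l(\theta,p)\le\gamma\big(-1/(2K)\big)+4\eta<0 .$$
Then $\xi_l=a\zeta_l<0$ and $p_l=0$, a contradiction. Thus $N_{z_l}=C_*(\delta z_l-p_l)=0$ for all $l>i$. ∎

We next join the blocks. Each block receives two multipliers, in a smoothed form of Rockafellar's augmented Lagrangian [15]. By Lemma 5.1(3), they remain inactive until the block has been explored.

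**Lemma 5.2** There are absolute constants $c_1,C_1>0$ with the following property. For $K$ and $\delta$ as in Lemma 5.1 and every integer $L\ge1$, there are a smooth function $f_0$ on $R^{L(K+4)}$ and coordinate subspaces $E_0\subset\dots\subset E_{LK-1}$ such that:

(1) The singular values of $f_0''$ lie in $[c_1\delta,C_1]$, and its index is at most $6L$.

(2) $\nabla f_0(E_j)\subset E_{j+1}$ for $j<LK-1$.

(3) $\|\nabla f_0(X)\|\ge\frac12c_1\delta(1-\delta)^L\|\nabla f_0(0)\|>0$ for all $X\in E_{LK-1}$.

**Proof** Choose a smooth function $\pi$ with $0\le\pi'\le1$, with $\pi(s)=0$ for $s\le0$, and with $\pi(s)=s-1$ for $s\ge2$. Let $\Pi'=\pi$.

Given $(u,z,\omega_1,\omega_2,t)\in R^{K+4}$, determine $a_1,a_2$ from
$$a_j=\pi(\omega_j-\varrho s_j)\qquad(j=1,2), \tag{5.11}$$
where
$$y=u-a_1+a_2,\qquad \Phi=N_y(y,z),\qquad s_1=\Phi+y,\qquad s_2=\Phi-y-2a_1+t .$$
For a small absolute constant $\varrho>0$, (5.11) is a contraction in $(a_1,a_2)$. Its unique solution is smooth and $C$-Lipschitz in the data.

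Put $Q_j=\omega_j^2/2-\varrho a_js_j-\Pi(\omega_j-\varrho s_j)$, and
$$\Gamma=N(y,z)-u(a_1+a_2)+\tfrac12(a_1^2-a_2^2)-a_1a_2+ta_2+(Q_2-Q_1)/\varrho .$$
Since $dQ_j=(\omega_j-a_j)d\omega_j-\varrho s_jda_j$, the terms in $da_j$ cancel from $d\Gamma$. We find
$$\Gamma_u=\Phi-a_1-a_2,\quad \Gamma_z=N_z,\quad\Gamma_t=a_2,\quad\Gamma_{\omega_1}=\frac{a_1-\omega_1}{\varrho},\quad\Gamma_{\omega_2}=\frac{\omega_2-a_2}{\varrho}. \tag{5.12}$$
In particular, $\|\Gamma''\|\le C$.

Take $L$ copies $\Gamma_i$ in separate variables. With $q=1-\delta$, $u_{L+1}=0$ and a large number $A$, define
$$f_0=Au_1+\sum_{i=1}^L\Big(\Gamma_i-\frac{t_i^2}4-\frac{qu_i^2}2+qt_iu_{i+1}\Big).$$
Then $\|f_0''\|\le C_1$.

*Proof of (1).* Let $r=f_0''\dot X$, and consider one block. The derivative of (5.11), together with (5.12) and $0\le\pi'\le1$, gives
$$\dot a_1(\dot s_1+r_{\omega_1})\le0,\qquad \dot a_2(\dot s_2-r_{\omega_2})\le0 .$$
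We also have $\Gamma_u+u=s_1-2a_2$ and $\Gamma_u-u=\Phi-y-2a_1=s_2-t$. Therefore
$$\dot\Gamma_u^2-\dot u^2-2\dot a_2\dot t=\dot\Phi^2-\dot y^2-2\dot a_1\dot s_1-2\dot a_2\dot s_2 .$$
By Lemma 5.1(2),
$$\dot\Gamma_u^2-\dot u^2-2\dot a_2\dot t\ \ge\ 3\dot y^2+\delta\|\dot z\|^2-\|r_z\|^2/\delta+2\dot a_1r_{\omega_1}-2\dot a_2r_{\omega_2}. \tag{5.13}$$

With $t_0=0$, the equations for $r_u$ and $r_t$ in block $i$ read
$$\dot\Gamma_u=q(\dot u_i-\dot t_{i-1})+r_u,\qquad \dot a_2=\dot t_i/2-q\dot u_{i+1}+r_t. \tag{5.14}$$
Insert (5.14) into the left side of (5.13), and sum over the blocks. The terms containing $r$ total at most $C\|r\|\|\dot X\|$. The remaining terms total at most
$$-\sum_i\big[(1-q^2)(\dot t_i^2+\dot u_i^2)-2q(1-q)\dot t_i\dot u_{i+1}\big]\le-\delta\sum_i(\dot t_i^2+\dot u_i^2).$$
Hence
$$\delta\sum_i\big(\dot t_i^2+\dot u_i^2+\dot y_i^2+\|\dot z_i\|^2\big)\le\|r\|^2/\delta+C\|r\|\|\dot X\| .$$

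The quantity $\dot a_2$ is determined by (5.14). Then $\dot a_1=\dot u+\dot a_2-\dot y$, and $\dot\omega_1,\dot\omega_2$ are determined by (5.12). So
$$\delta\|\dot X\|^2\le C\big(\|r\|^2/\delta+\|r\|\|\dot X\|\big),$$
which gives $\|r\|\ge c_1\delta\|\dot X\|$.

The restriction of $f_0''$ to the $z$-variables is block diagonal. Each diagonal block differs from $N_{zz}$ by rank at most one, so it has at most two negative eigenvalues. There are $4L$ other variables. The index is therefore at most $6L$.

*Proof of (2).* For $1\le i\le L$ and $0\le l<K$, let $E_{(i-1)K+l}$ be spanned by all variables of the blocks before $i$, by $u_i$, and by the first $l$ coordinates of $z_i$.

Consider a block in which the last coordinate of $z$ is zero and $\omega_1=\omega_2=t=0$. Lemma 5.1(3) shows that $a_1=a_2=0$ solves (5.11), because then $s_1,s_2\ge0$. Now (2) follows from (5.12) and Lemma 5.1(3), except for one constant term: an untouched block has the gradient $\nabla\Gamma(0)$, which need not vanish.

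We remove this term by fixing the origin of the block as follows. In (5.5), take $\theta=-1$, $p=0$ and $\xi=a\zeta(-1,0)$. We claim that $\zeta(-1,0)<0$. Indeed, the estimate of $\zeta_l$ in Step 5 uses only that $p_j=0$ for $j>l$ and that $\theta<\theta_0$, so it applies here to every $l$. The choice is therefore consistent with $p=\psi'(\xi)$, and it gives a point $(y_0,0)$ with $N_z(y_0,0)=0$.

The same holds for every $\theta\le-1$. So $N_z(y,0)=0$ for all $y\le y_0$. Since $y_0>0$, we have $N_z(0,0)=0$. The only nonzero component of $\nabla\Gamma(0)$ is thus $\Gamma_u(0)=N_y(0,0)$.

Subtract $N_y(0,0)\sum_iu_i$ from $f_0$, and call the result $f_0$ again. This leaves the Hessian unchanged, and makes the gradient of every untouched block zero. Property (2) follows.

*Proof of (3).* Define a point $\bar X$ by
$$u_i=0,\qquad z_i=0,\qquad t_i=Aq^{i-1},\qquad \omega_{1,i}=\omega_{2,i}=t_i/2+1+\varrho N_y(0,0).$$
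For large $A$, the solution of (5.11) at $\bar X$ is $a_1=a_2=t_i/2$. By (5.12), $\nabla f_0(\bar X)$ is then independent of $A$.

Every $X\in E_{LK-1}$ has $t_L=0$. Since $\nabla f_0$ has a $(c_1\delta)^{-1}$-Lipschitz inverse,
$$\|\nabla f_0(X)\|\ge c_1\delta Aq^{L-1}-\|\nabla f_0(\bar X)\|.$$
Finally, $\|\nabla f_0(0)\|=A$. A sufficiently large $A$ gives (3). ∎

**Theorem 5.1** Let $\kappa\ge\kappa_0$ and $1\le k\le\infty$. For $0<\varepsilon\le\kappa^{-3}$,
$$\mathcal N(\kappa,k,\varepsilon)\ge\frac{c\,\kappa}{\ln\kappa}\min\Big\{k,\ \kappa\ln\frac1\varepsilon\Big\}. \tag{5.15}$$
For $0<\varepsilon\le1/2$,
$$\mathcal N(\kappa,1,\varepsilon)\ge\frac{c\,\kappa}{\ln\kappa},\qquad \mathcal N(\kappa,\infty,\varepsilon)\ge\frac{c\,\kappa^2}{\ln\kappa}\ln\frac1\varepsilon . \tag{5.16}$$
These bounds hold even when $F$ is required to be infinitely differentiable.

**Proof** Besides the functions of Lemma 5.2, we use the single block $f_0=N+Ay$. For it, let $E_j$ be spanned by $y,z_1,\dots,z_j$, where $j<K$. Its index is one, and $\nabla f_0(E_j)\subset E_{j+1}$ for $j<K-1$. For large $A$, Lemma 5.1(3) gives
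$$\|\nabla f_0\|\ge A>\tfrac12\|\nabla f_0(0)\|\quad\text{on }E_{K-1}.$$
After adjusting $c_1$ and $C_1$, its singular values also lie in $[c_1\delta,C_1]$.

Choose the largest $K$ with $C_1/(c_1\delta)\le\kappa$. Then $K\ge c\kappa/\ln\kappa$ and $c/\kappa\le\delta\le C/\kappa$.

Let $f_0$ be either kind of function, and let $E_J$ be its last subspace. For a matrix $Q$ with orthonormal columns, put
$$f(x)=\frac M{C_1}f_0(Q^Tx)+\frac M2\|(I-QQ^T)x\|^2,\qquad x_0=0 .$$
Then $F=\nabla f$ satisfies (A) and (B), and has the index of $f_0$.

Given a method that uses $J$ rounds, we choose $Q$ as it runs. First choose the columns belonging to $E_0$. After seeing the queries of round $j$, choose the new columns belonging to $E_j$, orthogonal to all queries so far. After seeing the output, choose the remaining columns orthogonal to it and to all queries. These choices are possible in a sufficiently large dimension, because the number of queries is bounded independently of $n$.

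Every query of round $j$ then has $Q^Tx\in E_{j-1}$. Its answer depends only on the columns belonging to $E_j$, so the construction is consistent. The output has $Q^Tx\in E_J$.

The single block now gives the first bound in (5.16), and it gives (5.15) for $k<6$. For $k\ge6$, take
$$L=\Big\lfloor\min\Big\{\frac k6,\ \frac{\ln(1/\varepsilon)}{6\delta}\Big\}\Big\rfloor\ge1 .$$
By Lemma 5.2(3), the relative residual after $LK-1$ rounds exceeds
$$\kappa^{-2}e^{-2\delta L}\ge\varepsilon^{2/3}\varepsilon^{1/3}=\varepsilon .$$
This proves (5.15).

Finally, restarting a method $t$ times shows that $t\,\mathcal N(\kappa,\infty,\varepsilon)\ge\mathcal N(\kappa,\infty,\varepsilon^t)$. Choose $t$ with $\varepsilon^t\le\kappa^{-3}$ and apply (5.15). This gives the second bound in (5.16). ∎

## 6 Concluding remarks

Theorems 4.1 and 5.1, together with Reference [5], give (1.4). At $\varepsilon=\kappa^{-3}$ its two sides differ by a factor $O(\ln^2\kappa)$, for every index $k\ge1$. Up to logarithms, the upper bound is the linear estimate (1.3) with $\sqrt\kappa$ replaced by $\kappa$.

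For unrestricted index, (5.16) shows that the evaluation count of Reference [5] is optimal among deterministic methods up to a factor $\ln\kappa$. In this sense the squaring in (1.2) cannot be avoided.

The hard systems have bounded residual level sets and a locally Lipschitz Jacobian, so they satisfy the hypotheses used in References [1, 3]. Their dimension is large, and no uniform Lipschitz constant is imposed on the Jacobian. The lower bounds therefore do not conflict with asymptotic superlinear convergence.

We have not removed the logarithmic gaps, and we have not treated randomized methods. We also leave open whether a small index lowers the total number of evaluations, as it lowers the number of rounds. For index one and $\varepsilon=1/2$, that total lies between $c\kappa/\ln\kappa$ and $C\kappa^2$.

## References

1. Li D, Fukushima M. A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations. SIAM J Numer Anal, 1999, 37: 152–172.
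2. Gu G, Li D, Qi L, Zhou S. Descent directions of quasi-Newton methods for symmetric nonlinear equations. SIAM J Numer Anal, 2002, 40: 1763–1774.
3. Wei Z, Yuan G, Lian Z. An approximate Gauss-Newton based BFGS method for solving symmetric nonlinear equations. Guangxi Sciences, 2004, 11(2): 91–99, 105.
4. Paige C C, Saunders M A. Solution of sparse indefinite systems of linear equations. SIAM J Numer Anal, 1975, 12: 617–629.
5. Su H, Zhang L, Zhao J. First-order optimization under uniform nondegeneracy: geometry, computation, and information. arXiv:2609.06946.
6. Nemirovski A S, Yudin D B. Problem Complexity and Method Efficiency in Optimization. New York: Wiley, 1983.
7. Dereziński M, Epperly E N, Meyer R A. The matrix-vector complexity of Ax=b. arXiv:2602.04842.
8. Yue P, Fang C, Lin Z. On the lower bound of minimizing Polyak-Łojasiewicz functions. arXiv:2212.13551.
9. Podlipnova I, Dorofeev I, Dorn Y, Nguyen N T, Fomin I, Gasnikov A. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.
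10. Milnor J. Morse Theory. Princeton: Princeton University Press, 1963.
11. Sion M. On general minimax theorems. Pacific J Math, 1958, 8: 171–176.
12. Bredon G E. Sheaf Theory. 2nd ed. New York: Springer, 1997.
13. Rabinowitz P H. Minimax Methods in Critical Point Theory with Applications to Differential Equations. Providence: American Mathematical Society, 1986.
14. Carmon Y, Duchi J C, Hinder O, Sidford A. Lower bounds for finding stationary points I. arXiv:1710.11606.
15. Rockafellar R T. A dual approach to solving nonlinear programming problems by unconstrained optimization. Math Programming, 1973, 5: 354–373.
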